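# SELF-CONCORDANT BARRIERS FOR NEWTON'S METHOD: THE TWO-STEP THRESHOLD IN NILPOTENT LIE GROUPS AND A CURVATURE OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every bounded convex domain in $\mathbb R^n$ has a self-concordant barrier, and this underlies the global complexity theory of Newton's method. We prove that the same holds on a simply connected nilpotent Lie group, with convexity taken along translates of one-parameter subgroups, if and only if the step is at most two. More generally, for a torsion-free connection in dimension at least three, all sufficiently small convex domains have barriers if and only if the connection is projectively flat. Otherwise, some arbitrarily small, smoothly bounded convex domains have no barrier with any parameter. For epigraphs of convex functions, the corresponding criterion is flatness. For analytic connections that are not projectively flat, we also construct smooth families of domains with boundary curvature at least of order $\delta$ whose best parameter lies between $c/(\delta\log(1/\delta))$ and $C/\delta$.

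**Keywords.** Geodesic convexity; Newton's method; Nilpotent Lie group; Projective flatness; Self-concordant barrier.

## 1. Introduction

Newton's method on a Lie group moves along translates of one-parameter subgroups. For a mapping $f$ from the group to its Lie algebra, it reads
$$x_{k+1}=x_k\exp\big(-\mathrm df_{x_k}^{-1}f(x_k)\big).\tag{1.1}$$
Iterations of this kind go back to Mahony [1] and to Owren and Welfert [2]. Theorems of Kantorovich and Smale type were obtained in [3, 4]. Dali, Li, and Wang [5] estimated the convergence ball on the Heisenberg group, and Dali and Guediri [6] did so on simply connected two-step nilpotent groups. The latter authors chose this class as the nearest to the abelian one, and pointed out that Euclidean techniques may break down on other groups. This raises the question of how far the Euclidean theory really extends.

The results just quoted are local. In $\mathbb R^n$, global bounds come from the theory of Nesterov and Nemirovskii [7]. If a bounded convex domain has a self-concordant barrier with parameter $\nu$, then a linear function can be minimized over it to relative accuracy $\varepsilon$ in $O(\sqrt\nu\log(\nu/\varepsilon))$ Newton steps, starting near the minimizer of the barrier. Convex objectives are handled through their epigraphs. The theory is universal because every bounded convex domain has a barrier with $\nu=O(n)$ [7], and even with $\nu=n$ [8].

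Self-concordance along geodesics was studied by Jiang, Moore, and Ji [9]. Hirai, Nieuwboer, and Walter [10] developed path-following on Riemannian manifolds under a stronger condition, and constructed barriers for particular domains. Criscitiello, Nieuwboer, and Walter [11] showed that negative curvature can force the barrier parameter to be large. To our knowledge, it has remained undecided whether every bounded convex domain has some barrier.

We answer this question negatively and determine where the Euclidean theorem holds locally. Let $M$ be an $n$-manifold with a torsion-free connection.

- For $n\ge3$, all sufficiently small convex domains in $M$ have barriers exactly when the connection is projectively flat. Otherwise there are arbitrarily small, smoothly bounded convex domains with no barrier (Theorems 3.1 and 3.2).
- Near any point of nonzero curvature, there is a smooth convex function whose epigraph, however it is truncated away from that point, has no barrier (Theorem 3.3).
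- For analytic connections that are not projectively flat, boundary curvature of order $\delta$ can force a parameter of order $1/\delta$, up to a logarithmic factor (Theorem 3.4).

Consequently, the universal barrier theorem holds on a simply connected nilpotent group precisely when the step is at most two. Once epigraphs are included, no Lie algebra outside this class has the property, even locally. The theorem also fails on the manifold of positive definite matrices. The obstruction is local and does not depend on the sign of the curvature. Our lower bounds use only self-concordance along geodesics, while the barriers we construct satisfy the stronger condition of [10]. The lower bounds concern barriers, and we make no claim about arbitrary algorithms.

The mechanism is geometric. On a Euclidean hypersurface whose second fundamental form has constant rank, the null directions integrate to straight lines [12]. Curvature can force them to bend, and a barrier would then need a larger Hessian in these directions than its logarithmic growth permits. Curvature restrictions on boundaries of convex sets were used, for a different purpose, by Lytchak and Petrunin [13].

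Section 2 contains definitions and three lemmas. The main theorems are proved in Section 3. Section 4 applies them to Lie groups and Riemannian manifolds and gives an explicit example in the Engel group.

## 2. Preliminaries

Let $M$ be a smooth $n$-manifold with a smooth torsion-free connection $\nabla$, exponential map $\operatorname{Exp}$, and curvature $R(u,v)=[\nabla_u,\nabla_v]-\nabla_{[u,v]}$. Geodesics are affinely parametrized. In a chart, $D$ denotes ordinary differentiation and $\Gamma$ the Christoffel form, so that $\nabla^2F=D^2F-\mathrm dF\circ\Gamma$. The symbol $|\cdot|$ denotes a coordinate norm or an auxiliary Riemannian norm.

On a Lie group we use the connection given by $\nabla_uv=\frac12[u,v]$ on left-invariant fields. It is analytic, its geodesics are the curves $x\exp(tu)$, and
$$R(u,v)w=-\tfrac14[[u,v],w].\tag{2.1}$$
Products $M\times\mathbb R^k$ carry the product connection.

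An open set $U$ is a *convex neighborhood* if any two of its points are joined by a unique geodesic in $U$, depending smoothly on the endpoints. Every point has arbitrarily small convex neighborhoods [14]. For a simply connected nilpotent group or a Hadamard manifold, one may take $U=M$.

A *convex domain* in $U$ is a nonempty open set $\Omega$, with compact closure in $U$, which contains the geodesic joining any two of its points. Unless stated otherwise, $U$ is fixed, and in $M\times\mathbb R^k$ we use $U\times\mathbb R^k$. If $\Omega=\{g<0\}$ with $\mathrm dg\ne0$ on $\partial\Omega$, the *second fundamental form* is the restriction of $\nabla^2g$ to $T\partial\Omega$. Changing $g$ multiplies it by a positive function.

**Definition 2.1.** A *barrier* with parameter $\nu\ge1$ for a convex domain $\Omega$ is a function $F\in C^3(\Omega)$ which tends to $+\infty$ at $\partial\Omega$ and whose restriction $\varphi$ to every geodesic in $\Omega$ satisfies
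$$\varphi''\ge0,\qquad|\varphi'''|\le2(\varphi'')^{3/2},\qquad(\varphi')^2\le\nu\varphi''.\tag{2.2}$$
We write $\|u\|^2=\nabla^2F(u,u)$. The barrier is *full* if, in addition,
$$|(\nabla_w\nabla^2F)(v,v)|\le2\|w\|\,\|v\|^2\quad\text{for all }v,w.$$
The infimum of the parameters of all barriers for $\Omega$ is denoted by $\nu(\Omega)$, with $\inf\emptyset=\infty$. We say that $M$ *has local barriers* if each point has a convex neighborhood in which every convex domain has a barrier.

The first lemma is standard [7].

**Lemma 2.1.** *Let $F$ be a barrier with parameter $\nu$, let $y\in\Omega$, and suppose that $\gamma(t)=\operatorname{Exp}_y(tu)$ is defined on $[0,1]$.*

*(i) If $\|u\|\le\frac12$, then $\gamma$ lies in $\Omega$ and $F(\gamma(1))\le F(y)+\mathrm dF(u)+1$.*

*(ii) If $\gamma([0,1))\subset\Omega$, then $\mathrm dF(u)\le\nu$.*

*Proof.* Put $\varphi=F\circ\gamma$. Where $\varphi''>0$, we have $|((\varphi'')^{-1/2})'|\le1$. In case (i), this gives $\varphi''\le1$ as long as $\gamma$ stays in $\Omega$. So $\varphi$ is bounded, $\gamma$ cannot reach $\partial\Omega$, and the estimate follows.

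For (ii), assume $\varphi'(0)>0$. Then $1/\varphi'$ is positive on $[0,1)$ and has derivative at most $-1/\nu$. Hence $1/\varphi'(0)\ge1/\nu$. □

**Lemma 2.2.** *For $v,w\in T_yM$ and small $\alpha,\beta$, let $\operatorname{Exp}_ym$ be the midpoint of the geodesic joining the two points $\operatorname{Exp}_y(\alpha w\pm\beta v)$. Then*
$$m=\alpha w+\alpha\beta^2\big(\tfrac13R(w,v)v+O(|\alpha|+|\beta|)\big),$$
*uniformly for $(y,v,w)$ in compact sets.*

*Proof.* The smooth function $m-\alpha w$ vanishes for $\alpha=0$ and for $\beta=0$, and it is even in $\beta$. It is therefore $\alpha\beta^2$ times a smooth function, whose value at $\alpha=\beta=0$ we now compute.

In normal coordinates at $y$, we have $\Gamma_x(u,u)=\frac23R(x,u)u+O(|x|^2|u|^2)$. For $\alpha=\beta=s$, the joining geodesic $c:[-1,1]\to M$ equals $s(w+tv)+O(s^3)$ in the $C^1$ norm. Thus $c''=-\frac23s^3R(w,v)v+O(s^4)$, and $c(0)=sw+\frac13s^3R(w,v)v+O(s^4)$. □

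The connection is *projectively flat* if every point has a chart in which geodesics are reparametrized straight lines. In such a chart,
$$\Gamma(u,v)=\omega(u)v+\omega(v)u\tag{2.3}$$
for a smooth one-form $\omega$. For $n\ge3$, Weyl's theorem (see [15]) says that projective flatness is equivalent to the existence, at each point, of a bilinear form $P$ with
$$R(w,u)v=P(u,v)w-P(w,v)u+\big(P(u,w)-P(w,u)\big)v.\tag{2.4}$$

**Lemma 2.3.** *Fix $p\in M$. If $R(w,v)v=0$ for all $v,w\in T_pM$, then $R_p=0$. If $n\ge3$ and $R(w,v)v\in\operatorname{span}\{v,w\}$ for all $v,w\in T_pM$, then (2.4) holds at $p$.*

*Proof.* The polarization $J(w;u,v)=R(w,u)v+R(w,v)u$ satisfies
$$3R(w,u)v=J(w;u,v)-J(u;w,v)\tag{2.5}$$
by the first Bianchi identity. This proves the first assertion.

Under the second hypothesis, the map $w\mapsto R(w,v)v$ acts on $T_pM/\mathbb Rv$ as a scalar $q(v)$. Taking the trace shows that $q$ is a quadratic form. The quadratic map $v\mapsto R(w,v)v-q(v)w$ is everywhere proportional to $v$, so it equals $B(w,v)v$ with $B$ bilinear. By (2.5),
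$$R(w,u)v=P(u,v)w-P(w,v)u+P_1(w,u)v$$
for bilinear forms $P,P_1$. The Bianchi identity gives $P_1(w,u)=P(u,w)-P(w,u)$. □

## 3. Barriers and Their Existence Criteria

The obstruction arises at points $p$ admitting $v,w\in T_pM$ and $\xi\in T_p^*M$ such that
$$\xi(v)=\xi(w)=0,\qquad\xi\big(R(w,v)v\big)\ne0.\tag{3.1}$$
Such a covector exists exactly when $R(w,v)v\notin\operatorname{span}\{v,w\}$.

**Definition 3.1.** Assume (3.1). A chart $(x,z)\in\mathbb R^{n-1}\times\mathbb R$ centered at $p$ is *adapted* if the curves $z\mapsto(x,z)$ are geodesics, and $\partial_1=v$, $\partial_2=w$, $\mathrm dz=\xi$ at $p$. For such a chart, put
$$A_{ij}(x)=\nabla^2z(\partial_i,\partial_j)\big|_{(x,0)},\qquad1\le i,j\le n-1.$$

All our lower bounds come from the following estimate.

**Proposition 3.1.** *Let an adapted chart be defined near the box $Q=\{|x|\le r_0,\ |z|\le r_0\}\subset U$. Let $V=\sum_{i<n}V^i(x)\partial_i$ be smooth, with $V(0)=\partial_1$. There are $c,\rho_0>0$ with the following property. If $0<\eta\le\rho\le\rho_0$ and*
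$$A(V,V)\le\eta\quad\text{for }|x|\le\rho,$$
*then every convex domain $\Omega$ with $\Omega\cap Q=Q\cap\{z<0\}$ satisfies*
$$\nu(\Omega)\ge\frac{c\,\rho^2}{\eta\log(1/\eta)}.$$
*The constants are uniform over compact smooth families of adapted charts.*

*Proof.* Let $F$ be a barrier with parameter $\nu$, and put
$$\varepsilon=\frac{\eta\rho^2}{\log(1/\eta)},\qquad T=\frac\nu\varepsilon.$$
Constants $C,c$ below do not depend on $\Omega,F,\nu,\eta,\rho$. For small $\rho_0$, we have
$$\varepsilon\le\rho^2,\qquad\nu\rho^{-2}\log(1/\varepsilon)\le4T\eta,\qquad T\eta\ge\rho^{-2}.\tag{3.2}$$
Throughout, $|x|\le\rho$.

*Step 1. A partial Legendre transform.* The function $z\mapsto F(x,z)$ is convex and tends to $+\infty$ as $z\uparrow0$. Lemma 2.1(ii) gives $F_z\le\nu/|z|$, and (2.2) gives $F_{zz}\ge F_z^2/\nu$. Hence there is a unique $\zeta(x)\in[-\varepsilon,0)$ with $F_z(x,\zeta(x))=T$, and $\zeta$ is of class $C^2$. Define
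$$\psi(x)=F(x,\zeta(x))-T\zeta(x)=\min_{-r_0<z<0}\big(F(x,z)-Tz\big).$$
On the graph of $\zeta$,
$$\mathrm dF=\mathrm d\psi+T\,\mathrm dz.\tag{3.3}$$

*Step 2. Bounds for $\psi$ and $D\psi$.* By Lemma 2.1(ii), $|\mathrm dF|\le C\nu$ at the points $(x,-r_0/2)$. Put $F_*=F(0,-r_0/2)$. Convexity in $z$ gives $\psi\ge F(x,\zeta)\ge F_*-C\nu$. On the other hand, $\psi(x)\le F(x,-\varepsilon)+\nu$. Integrating $F_z\le\nu/|z|$, we obtain
$$|\psi-F_*|\le C\nu\log(1/\varepsilon).\tag{3.4}$$

A geodesic leaving $(x,\zeta(x))$ with small velocity $u$ satisfies
$$z(t)\le\zeta(x)+t\,\mathrm dz(u)+C_0t^2|u|^2,\qquad0\le t\le1.$$
Take $u=\sqrt\varepsilon\,e-2C_0\varepsilon\,\partial_z$, where $e$ is a unit vector in the $x$-directions. Then $|u|^2\le2\varepsilon$, so the geodesic stays in $Q\cap\{z<0\}$. Lemma 2.1(ii) and (3.3) give $\sqrt\varepsilon\,\mathrm d\psi(e)\le\nu+2C_0\varepsilon T$. Thus
$$|D\psi|\le CT\sqrt\varepsilon.\tag{3.5}$$

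*Step 3. The Hessian along the graph.* Let $X$ be either $V$ or $W:=\partial_2$. Put $a=X\zeta$ and $\widehat X=X+a\partial_z$. From $|\mathrm dF(\widehat X)|\le\sqrt\nu\|\widehat X\|$, (3.3), and (3.5), we get
$$T|a|\le\sqrt\nu\,\|\widehat X\|+CT\sqrt\varepsilon.\tag{3.6}$$
Differentiating (3.3) gives $D^2F(\widehat X,\partial_z)=0$ and $D^2F(\widehat X,\widehat X)=D^2\psi(X,X)$. Since $\Gamma(\partial_z,\partial_z)=0$,
$$\|\widehat X\|^2=D^2\psi(X,X)-(\mathrm d\psi+T\mathrm dz)\big(\Gamma(X,X)+2a\Gamma(X,\partial_z)\big),$$
with $\Gamma$ evaluated at $(x,\zeta(x))$. We treat the terms involving $\Gamma$ in turn.

First, evaluating $\Gamma(X,X)$ at $(x,0)$ instead changes the right side by $O(T\varepsilon)=O(\nu)$. Next, (3.5) and (3.6) give
$$\big|2a\,\mathrm d\psi(\Gamma(X,\partial_z))\big|\le C\sqrt{\varepsilon\nu}\,\|\widehat X\|+C\nu\le\tfrac12\|\widehat X\|^2+C\nu.$$
Finally, put
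$$H(x)=-2T\int_0^{\zeta(x)}\mathrm dz\big(\Gamma_{(x,s)}(X,\partial_z)\big)\,\mathrm ds.$$
Then $|H|\le C\nu$ and $-2Ta\,\mathrm dz(\Gamma(X,\partial_z))=XH+O(\nu)$. Altogether,
$$\tfrac12\|\widehat X\|^2\le\mathcal L\psi+XH+TA(X,X)+C\nu,\tag{3.7}$$
where $\mathcal L\psi=D^2\psi(X,X)-\mathrm d\psi(\Gamma_{(x,0)}(X,X))$. The linear operator $\mathcal L$ annihilates constants, and its coefficients are smooth and independent of $F$.

*Step 4. Averaging.* Choose a smooth probability density $\chi$ supported in $\{|x|<\rho\}$, with $\int|D^j\chi|\le C\rho^{-j}$ for $j=1,2$. Multiply (3.7) by $\chi$ and integrate by parts. By (3.4) and (3.2),
$$\int\chi\|\widehat X\|^2\le CT\eta+2T\int\chi\,A(X,X).$$
Now $A(V,V)\le\eta$ and $A(W,W)\le C$. So the average of $\eta^{-1}\|\widehat V\|^2+\|\widehat W\|^2$ is at most $CT$. Hence, at some point $y=(x,\zeta(x))$,
$$\|\widehat V\|^2\le CT\eta,\qquad\|\widehat W\|^2\le CT.\tag{3.8}$$
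There (3.6) gives $|a|\le C\sqrt\varepsilon$ for both fields. Thus $y,\widehat V,\widehat W,T^{-1}\mathrm dF$ differ from $p,v,w,\xi$ by $O(\rho)$. For small $\rho_0$, (3.1) implies
$$\big|\mathrm dF\big(R(\widehat W,\widehat V)\widehat V\big)\big|\ge cT,\qquad|\mathrm dF|\le CT.\tag{3.9}$$

*Step 5. A midpoint inequality.* Take $|\alpha|=c_1T^{-1/2}$ and $\beta=c_1(T\eta)^{-1/2}$. By (3.8), we can fix the constant $c_1\in(0,1]$ so that $\|\alpha\widehat W\pm\beta\widehat V\|\le\frac12$. By (3.2), $|\alpha|\le\beta\le\rho$.

The points $\operatorname{Exp}_y(\alpha\widehat W\pm\beta\widehat V)$ lie in $\Omega$, and so does their midpoint $\operatorname{Exp}_ym$. Convexity of $F$, used twice, and Lemma 2.1(i) yield
$$F(y)+\mathrm dF(m)\le F(\operatorname{Exp}_ym)\le F(y)+\alpha\,\mathrm dF(\widehat W)+1.$$
Choose the sign of $\alpha$ so that $\alpha\,\mathrm dF(R(\widehat W,\widehat V)\widehat V)>0$. For small $\rho_0$, Lemma 2.2 and (3.9) give
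$$1\ge\mathrm dF(m-\alpha\widehat W)\ge cT|\alpha|\beta^2=\frac{c\,c_1^3}{\eta\sqrt T}.$$
Therefore $T\ge c\eta^{-2}$. Since $\nu=T\varepsilon$, the proof is complete. □

We next construct charts to which the proposition applies. Let $\sigma$ be smooth, with $\sigma(0)=0$ and $D\sigma(0)=0$. The *shear* that replaces $z$ by $z-\sigma(x)$ takes adapted charts to adapted charts. The matrix $A$ of the new chart is
$$-D^2\sigma+E(x,\sigma,D\sigma),\tag{3.10}$$
where
$$E_{ij}=-(\mathrm dz-\mathrm d\sigma)\big(\Gamma_{(x,\sigma)}(\partial_i+\sigma_i\partial_z,\ \partial_j+\sigma_j\partial_z)\big).$$

**Lemma 3.1.** *Assume (3.1). There are an adapted chart, a smooth field $V=\sum_{i<n}V^i(x)\partial_i$ with $V(0)=\partial_1$, and $C_1\ge0$ such that, near $x=0$,*
$$A\ge-C_1|x|^4I,\qquad A(V,V)\le C_1|x|^4.$$
*If $\nabla$ is analytic, the chart can be taken analytic, with $C_1=0$.*

*Proof.* Parametrize a hypersurface tangent to $\ker\xi$ by $x\mapsto s(x)$, with $s(0)=p$, $\partial_1s(0)=v$, and $\partial_2s(0)=w$. Choose a vector field $Z$ along it with $\xi(Z(0))=1$. Then $(x,z)\mapsto\operatorname{Exp}_{s(x)}(zZ(x))$ defines an adapted chart, which can be taken analytic if $\nabla$ is.

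In the analytic case, let $\widetilde E=E$. Otherwise, let $\widetilde E$ be the Taylor polynomial of degree three of $E$ at the origin, in all its arguments. Consider the equation
$$\det\widetilde A=0,\qquad\widetilde A=-D^2\sigma+\widetilde E(x,\sigma,D\sigma).$$
On $\{x_1=0\}$, prescribe $\sigma$ as a quadratic form and $\sigma_1$ as a linear form, chosen so that $\widetilde A_{ij}(0)=\delta_{ij}$ and $\widetilde A_{1j}(0)=0$ for $i,j\ge2$.

The cofactor of $\widetilde A_{11}$ is then $1$ at the origin, so the equation can be solved for $\sigma_{11}$. The Cauchy–Kovalevskaya theorem provides an analytic solution near $0$, with $\widetilde A(0)=\operatorname{diag}(0,1,\dots,1)$. Nearby, $\widetilde A$ is positive semidefinite, and its kernel is spanned by a smooth field $V$ with $V(0)=\partial_1$.

After the shear by $\sigma$, we have $A=\widetilde A+O(|x|^4)$. In the analytic case, $A=\widetilde A$. □

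**Lemma 3.2.** *In the chart of Lemma 3.1, put $b=|x|^2+z^2$, and let $r>0$ be sufficiently small. Let $\theta$ be smooth and convex on $[0,\infty)$, with*
$$\theta(0)=0,\qquad\theta(r^2)>r,\qquad\theta'(s)\ge4C_1s^2.$$
*Put $g=z+\theta(b)$. Then $\Omega_\theta=\{b<r^2,\ g<0\}$ is a convex domain whose closure is a smooth ball, and*
$$\nabla^2g(u,u)\ge\tfrac14\theta'(b)|u|^2\quad\text{for }u\in T\partial\Omega_\theta.\tag{3.11}$$

*Proof.* The function $g$ is convex in the Euclidean sense, positive on $\{b=r^2\}$, and negative at $(0,-s)$ for small $s>0$. So $\overline{\Omega_\theta}$ is a Euclidean convex body with smooth boundary.

Near $p$, we have $\nabla^2b(u,u)\ge|u|^2$ and, by Lemma 3.1,
$$\nabla^2z(u,u)\ge-(C_1b^2+C|z|)|u|^2-C|\mathrm dz(u)|\,|u|.$$
For $u\in T\partial\Omega_\theta$, we have $|z|=\theta(b)\le r^2\theta'(b)$ and $|\mathrm dz(u)|\le2r\theta'(b)|u|$. Hence
$$\nabla^2g(u,u)\ge\big((1-Cr^2-2Cr)\theta'(b)-C_1b^2\big)|u|^2.$$
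This gives (3.11) for small $r$, independently of $\theta$.

To prove geodesic convexity, suppose first that $\theta'>0$. The set of pairs whose joining geodesic lies in $\Omega_\theta$ is nonempty and open in the connected set $\Omega_\theta\times\Omega_\theta$. It is also closed. Indeed, a limiting geodesic lies in $\{g\le0\}$, and by (3.11) it cannot touch $\{g=0\}$ at an interior time. So $\Omega_\theta$ is convex.

In general, $\Omega_\theta$ is the increasing union, as $\delta\downarrow0$, of the domains defined by $\theta(s)+\delta s$. □

We can now prove the nonexistence theorem.

**Theorem 3.1.** *Assume (3.1) at $p\in U$. Every neighborhood of $p$ contains a convex domain $\Omega$ with the following properties.*

*(i) Its closure is a smooth ball, and $p$ is a boundary point with outer conormal $\xi$.*

*(ii) Its second fundamental form is positive definite except at $p$.*

*(iii) Neither $\Omega$ nor any convex domain that coincides with it near $p$ has a barrier.*

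*If $\nabla$ is analytic, then $\partial\Omega$ can be taken analytic.*

*Proof.* Apply Lemma 3.2 with $\theta(s)=\Lambda s^3$ and $\Lambda$ large. This gives (i), (ii), and the last assertion.

Near $p$, the boundary is a graph $z=\sigma(x)$, where $\sigma$ vanishes to order six at $0$. After the shear by $\sigma$, any domain as in (iii) equals $\{z<0\}$ in some box. By (3.10) and Lemma 3.1, the new chart satisfies $A(V,V)\le C|x|^4$. Proposition 3.1, with $\eta=C\rho^4$, bounds the parameter of any barrier from below by
$$\frac{c}{\rho^2\log(1/\rho)}$$
for all small $\rho$. Letting $\rho\to0$ proves (iii). □

**Theorem 3.2.** *Let $n\ge3$. Then $M$ has local barriers if and only if $\nabla$ is projectively flat. In that case, each point has a convex neighborhood in which every convex domain has a full barrier with parameter $n+1$.*

*Proof.* If $\nabla$ is not projectively flat, then (3.1) holds somewhere, by Lemma 2.3 and Weyl's theorem. So Theorem 3.1 applies.

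Conversely, take a convex neighborhood inside a ball of small radius $r$ in a chart satisfying (2.3). A convex domain in it is convex in the Euclidean sense. By [8], it has a barrier $F_0$ with parameter $n$ for the Euclidean connection. Write $\|u\|_0^2=D^2F_0(u,u)$. By Lemma 2.1(i) and (2.2),
$$|u|\le2r\|u\|_0,\qquad|\mathrm dF_0(u)|\le\sqrt n\,\|u\|_0.$$
Since $D^3F_0$ is symmetric, we also have $|D^3F_0(w,v,v)|\le2\|w\|_0\|v\|_0^2$; see [7].

For $H=\nabla^2F_0$, formula (2.3) gives
$$H=D^2F_0-\omega\otimes\mathrm dF_0-\mathrm dF_0\otimes\omega$$
and
$$\begin{aligned}(\nabla_wH)(v,v)={}&D^3F_0(w,v,v)-2(D_w\omega)(v)\,\mathrm dF_0(v)-2\omega(v)D^2F_0(w,v)\\&-2\omega(w)H(v,v)-2\omega(v)H(w,v).\end{aligned}$$
Thus, for some $\tau=O(r)$ independent of the domain,
$$H(v,v)\ge(1-\tau)\|v\|_0^2,\qquad|(\nabla_wH)(v,v)|\le2(1+\tau)\|w\|_0\|v\|_0^2.$$
It follows that $(1+\tau)^2(1-\tau)^{-3}F_0$ is a full barrier with parameter $(1+\tau)^2(1-\tau)^{-4}n$. This is at most $n+1$ for small $r$. □

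Convex objective functions enter barrier methods through their epigraphs in $M\times\mathbb R$. There every nonzero curvature tensor is an obstruction.

**Theorem 3.3.** *Suppose that $R_p\ne0$. There is a smooth convex function $f$ near $p$, with positive definite Hessian except at $p$, such that no convex domain that coincides with $\{(y,t):t>f(y)\}$ near $(p,f(p))$ has a barrier. Consequently, $M\times\mathbb R$ has local barriers if and only if $\nabla$ is flat.*

*Proof.* By Lemma 2.3, there are $v,w,\xi_0$ with $\xi_0(R(w,v)v)\ne0$. At $(p,0)\in M\times\mathbb R$, the vectors $(v,\xi_0(v))$, $(w,\xi_0(w))$ and the covector $\xi_0-\mathrm dt$ satisfy (3.1).

The domain given by Theorem 3.1 has outer conormal $\xi_0-\mathrm dt$ at $(p,0)$. It is therefore locally the strict epigraph of a smooth function $f$. With the defining function $f(y)-t$, its second fundamental form is $\nabla^2f$. The first assertion follows.

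If $\nabla$ is flat, then $M\times\mathbb R$ is locally an affine space, and [8] applies. □

We now quantify the obstruction for domains with positive boundary curvature, beginning with an upper bound.

**Proposition 3.2.** *Let $K\subset U$ be compact, and suppose that some smooth function $q$ has positive definite Hessian on $K$. Let $g_\delta(y)$ be smooth in $(y,\delta)$ near $K\times[0,1]$, positive for $y\in\partial K$, and such that $\mathrm dg_\delta\ne0$ where $g_\delta=0$. Suppose that the sets $\Omega_\delta=\{y\in K:g_\delta(y)<0\}$ are convex domains and that, for some $c>0$,*
$$\nabla^2g_\delta(u,u)\ge c\delta|u|^2\quad\text{on }T\partial\Omega_\delta.$$
*Then, for $0<\delta\le1$, the domain $\Omega_\delta$ has a full barrier with parameter $C/\delta$, where $C$ is independent of $\delta$.*

*Proof.* Write $g=g_\delta$. We first obtain a decomposition
$$\nabla^2g=S+\mathrm dg\otimes\omega+\omega\otimes\mathrm dg+gB,\qquad S(v,v)\ge c\delta|v|^2,\tag{3.12}$$
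with $S,\omega,B$ smooth in $(y,\delta)$ for $\delta\in[0,1]$.

Along the boundary, choose $Z$ with $\mathrm dg(Z)=1$. Put $\pi v=v-\mathrm dg(v)Z$ and
$$S(v,v)=\nabla^2g(\pi v,\pi v)+\mathrm dg(v)^2.$$
This form has the required lower bound, and $\nabla^2g-S=\mathrm dg\otimes\omega+\omega\otimes\mathrm dg$ along the boundary for some $\omega$. Extend $S$ by the flow of an extension of $Z$, and patch it with the auxiliary metric by a partition of unity. The lower bound persists with a smaller $c$. Extend $\omega$ smoothly. The remainder vanishes where $g=0$, so it equals $gB$ with $B$ smooth.

Since $S\ge0$, we have Glaeser's inequality [16]:
$$|(\nabla_wS)(v,v)|\le C|w|\,|v|\sqrt{S(v,v)}.\tag{3.13}$$
To check it, take $|v|=|w|=1$ and transport $v$ in parallel along $\operatorname{Exp}(tw)$. The function $s(t)=S(v,v)$ is nonnegative and has bounded $C^2$ norm on a fixed interval about $0$. So $|s'(0)|\le s(0)/t+Ct$ for small $t>0$, and we take $t$ to be a small multiple of $\sqrt{s(0)}$.

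On $\Omega_\delta$, put $h=-g$, $\lambda=\mathrm dg/h$, and
$$\|v\|_*^2=|v|^2+\lambda(v)^2+S(v,v)/h.$$
By (3.12),
$$\nabla^2(-\log h)=\nabla\lambda=S/h+\lambda\otimes\lambda+\lambda\otimes\omega+\omega\otimes\lambda-B.\tag{3.14}$$
For a large constant $L$, the function $F_1=-\log h+Lq$ therefore satisfies
$$\nabla^2F_1(v,v)\ge\tfrac12\|v\|_*^2,\qquad|\mathrm dF_1(v)|\le C\|v\|_*.$$
Also, $|\nabla\lambda(w,v)|\le C\|w\|_*\|v\|_*$.

Differentiating (3.14), we see that every term of $(\nabla_w\nabla^2F_1)(v,v)$ is bounded by $C\|w\|_*\|v\|_*^2$, except $(\nabla_wS)(v,v)/h$. By (3.12) and (3.13), that term is bounded by
$$C\delta^{-1/2}|w|\,S(v,v)/h\le C\delta^{-1/2}\|w\|_*\|v\|_*^2.$$
Hence $(C'/\delta)F_1$ is a full barrier with parameter $O(1/\delta)$, for a sufficiently large constant $C'$. □

**Theorem 3.4.** *Let $\nabla$ be analytic, and assume (3.1) at $p\in U$. Every neighborhood of $p$ contains a family $\Omega_\delta$ satisfying the hypotheses of Proposition 3.2 such that, for small $\delta>0$,*
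$$\frac{c}{\delta\log(1/\delta)}\le\nu(\Omega_\delta)\le\frac C\delta.$$

*Proof.* Here $C_1=0$. Choose a smooth convex function $\theta_0$ which vanishes on $[0,r^2/4]$ and has $\theta_0(r^2)>r$. Apply Lemma 3.2 to $\theta(s)=\theta_0(s)+\delta s$. By (3.11), Proposition 3.2 applies with $K=\{b\le r^2\}$ and $q=b$. This proves the upper bound.

Near $p$, the boundary $z+\delta(|x|^2+z^2)=0$ is a graph $z=\sigma_\delta(x)$, where $\sigma_\delta$ is smooth in $(x,\delta)$ and $\sigma_0=0$. The shears by $\sigma_\delta$ form a compact smooth family of adapted charts. In them, $\Omega_\delta$ equals $\{z<0\}$ in a fixed box, and $A(V,V)\le C\delta$ by (3.10). Now apply Proposition 3.1 with $\rho=\rho_0$ and $\eta=C\delta$. □

We do not close the logarithmic gap between these two bounds.

**Remark 3.1.** Slack variables do not remove the obstruction. If $\Omega$ is the projection of a convex domain $\widetilde\Omega\subset U\times\mathbb R^k$, then $\nu(\Omega)\le\nu(\widetilde\Omega)$. This follows by partial minimization, as in the Euclidean case.

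Indeed, let $F$ be a barrier for $\widetilde\Omega$. By Lemma 2.1(i), its Hessian is positive definite on the bounded fibers. Hence $\Psi(y)=\min_sF(y,s)$ has a $C^2$ minimizer, is of class $C^3$, and has compact sublevel sets.

Along a geodesic $\gamma$, put $\Phi(t,s)=F(\gamma(t),s)$, let $s(t)$ be the minimizer, and let $e=(1,s'(t))$. Both $D\Phi$ and $D^2\Phi(e,\cdot)$ vanish on the fiber directions at $(t,s(t))$. So the first three derivatives of $\Psi\circ\gamma$ are $D\Phi(e)$, $D^2\Phi(e,e)$, and $D^3\Phi(e,e,e)$. They satisfy (2.2), because straight lines in the variables $(t,s)$ correspond to geodesics.

## 4. Applications

We now specialize the criteria of Section 3.

### 4.1. Nilpotent Lie groups

**Corollary 4.1.** *Let $N$ be a connected, simply connected nilpotent Lie group of dimension $n$.*

*(i) If the step is at most two, every bounded convex domain in $N$ has a full barrier with parameter $n$.*

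*(ii) If the step is at least three, every nonempty open subset of $N$ contains a convex domain with analytic boundary and no barrier. It also contains a family as in Theorem 3.4.*

*Proof.* In case (i), the Baker–Campbell–Hausdorff formula gives
$$\log(\exp Y\exp tu)=Y+t\big(u+\tfrac12[Y,u]\big).\tag{4.1}$$
So $\nabla$ is the Euclidean connection in exponential coordinates, a familiar fact (compare [17, Example 5.2]). The assertion follows from [8].

In case (ii), (2.1) and Lemma 2.3 provide $v,w$ with $[[w,v],v]\ne0$. The subalgebra $\mathfrak h$ that they generate is nilpotent and nonabelian, so $v,w$ are independent modulo $[\mathfrak h,\mathfrak h]$. Hence $[[w,v],v]\notin\operatorname{span}\{v,w\}$. By left invariance, (3.1) holds at every point, and Theorems 3.1 and 3.4 apply. □

**Remark 4.1.** By (4.1), on a two-step group the iteration (1.1) is the classical Newton iteration for $f\circ\exp$. Thus the Euclidean theory transfers to the groups studied in [5, 6]. Corollary 4.1 shows that its universal barrier theorem extends to no higher step.

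**Example 4.1.** Let $N$ be the Engel group, with $[e_1,e_2]=e_3$ and $[e_1,e_3]=e_4$, and use exponential coordinates $y$. Along the geodesic $\exp y\exp(tu)$, the coordinates $y_1,y_2,y_3$ are affine in $t$, and $y_4''=\frac16u_1(u_1y_2-u_2y_1)$. The polynomial
$$g(y)=4y_4+\tfrac12y_2^2-\tfrac13y_1^2y_2+\tfrac1{12}y_1^4$$
therefore satisfies
$$\nabla^2g=(\mathrm dy_2-y_1\,\mathrm dy_1)^2.$$
So $g$ is convex, and so is $g(-y)$, because inversion preserves geodesics. Since $g(y)+g(-y)=y_2^2+y_1^4/6$, the set
$$\Omega=\{y:\ g(y)<0,\ \ g(-y)<1,\ \ |y_3|<1\}$$
is a bounded convex domain.

Take the chart $x=(y_1,y_2,y_3)$, $z=g$. It is adapted, since the $z$-lines are geodesics and $\mathrm dz(R(e_2,e_1)e_1)=-1$ at the identity. The field $V=\partial_1+x_1\partial_2$ has $A(V,V)=0$. Letting $\eta\to0$ in Proposition 3.1 shows that $\Omega$ has no barrier.

### 4.2. Arbitrary Lie groups

**Corollary 4.2.** *Let $G$ be a real Lie group of dimension $n$ with Lie algebra $\mathfrak g$. Then $G\times\mathbb R$ has local barriers if and only if $\mathfrak g$ is nilpotent of step at most two. For $n\ge3$, the group $G$ itself has local barriers if and only if $\mathfrak g$ is one of the following:*

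*(a) nilpotent of step at most two;*

*(b) $\mathbb R\ltimes_B\mathbb R^{n-1}$, where $B^2=I$ or $B^2=-I$;*

*(c) $\mathfrak{so}(3)$ or $\mathfrak{sl}(2,\mathbb R)$.*

*Proof.* The first assertion follows from Theorem 3.3 and (2.1).

For the second, take the trace in $w$ of (2.4). By (2.1), the form $nP(u,v)-P(v,u)$ is a multiple of the Killing form, and hence so is $P$. Thus projective flatness is equivalent to
$$[[w,u],v]=\kappa(u,v)w-\kappa(w,v)u,\tag{4.2}$$
where $\kappa$ is the Killing form divided by $n-1$. The listed algebras satisfy (4.2) by direct computation. Conversely, assume (4.2), and let $\mathfrak r$ be the ideal $\ker\kappa$.

If $\kappa=0$, we obtain (a). If $\kappa$ has rank one, choose $e$ with $\kappa(e,e)=\pm1$. Then $(\operatorname{ad}e)^2=\pm I$ on $\mathfrak r$, and $[[\mathfrak r,\mathfrak r],e]=0$. So $\mathfrak r$ is abelian, which gives (b).

If the rank is at least two, then for each $w$ there are $u,v$ with $\kappa(w,v)=0$ and $\kappa(u,v)=1$. For these, $w=[[w,u],v]$. Hence $\mathfrak g=[\mathfrak g,\mathfrak g]$, and the center is trivial. By (4.2), $\mathfrak r$ is then central, so $\mathfrak r=0$ and $\mathfrak g$ is semisimple. Again by (4.2), commuting elements are proportional. The Cartan subalgebras therefore have dimension one, which gives (c). Theorem 3.2 completes the proof. □

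### 4.3. Riemannian manifolds

**Corollary 4.3.** *Let $M$ be a connected Riemannian manifold with its Levi-Civita connection.*

*(i) If $\dim M\ge3$, then $M$ has local barriers if and only if its sectional curvature is constant.*

*(ii) The product $M\times\mathbb R$ has local barriers if and only if $M$ is flat.*

*(iii) Let $M$ be the space of real symmetric or Hermitian positive definite $m\times m$ matrices, $m\ge2$, with the affine-invariant metric. Then every nonempty open subset contains a convex domain with analytic boundary and no barrier.*

*Proof.* By Beltrami's theorem, a connected Riemannian manifold is projectively flat exactly when its curvature is constant. So (i) follows from Theorem 3.2, and (ii) from Theorem 3.3.

The space in (iii) is the product of a line and a nonflat symmetric space. As in the proof of Theorem 3.3, condition (3.1) holds at each of its points. Theorem 3.1 now applies. □

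In particular, in hyperbolic space of dimension at least three, all sufficiently small convex domains have barriers, but some truncated epigraphs of smooth convex functions have none.
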